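\documentclass{llncs}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\HG}{{\cal H}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\ghw}{\mathit{ghw}}
\newcommand{\bw}{\beta\mbox{-}\mathit{ghw}}
\newcommand{\cost}{\mathit{cost}}
\newcommand{\viol}{\mathit{viol}}
\newcommand{\val}{\mathit{val}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{Approximate Minimization of Violated Constraints through $\beta$-Hypertree Width}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study the problem of minimizing the total penalty of the violated constraints in a CSP instance. Arities are unbounded, allowed tuples are listed explicitly, and constraints may be hard. We show that the approximability of this problem is governed by $\beta$-hypertree width, the largest width of a subhypergraph of the constraint hypergraph. On instances of size $N$ and width at most $k$, a $(1+\eps)$-approximation can be computed in time $N^{\mathrm{poly}(k,\log N,1/\eps)}$. Conversely, assume that 3-colourability of $t$-vertex graphs needs circuits of size $2^{t^{\Omega(1)}}$ for all large $t$. Then no class of hypergraphs whose width is not polylogarithmically bounded admits a quasi-polynomial-time approximation within any factor. Under this assumption, therefore, every class has in quasi-polynomial time either an approximation scheme or no approximation at all. For fixed $k$ and $\eps$, we also give a randomized polynomial-time algorithm of expected ratio $(1+\eps)k$.
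\end{abstract}

\section{Introduction}\label{sec:intro}

An instance of the Constraint Satisfaction Problem (CSP) lists, for certain groups of variables, the combinations of values that they may take. When these requirements cannot all be met, one attaches a penalty to each constraint and looks for an assignment whose violations are as cheap as possible.

\begin{example}\label{ex:grid}
An $n\times n$ grid must be filled with letters. Each column should spell a word from a given list, and each two horizontally adjacent boxes should hold a compatible pair of letters. If every constraint has to be satisfied, we can sweep the grid from left to right and remember only the word in the current column. If constraints may be violated, the sweep breaks down: a violated column can hold exponentially many strings, and we do not know in advance which columns are violated.\hfill$\lhd$
\end{example}

Gottlob, Greco and Scarcello~\cite{GGS} asked how far hypergraph decomposition methods carry over to optimization. They proved that bounded hypertree width suffices for finding a cheapest solution. They also proved that minimizing the number of violations is NP-hard already on acyclic hypergraphs, although it is tractable for bounded incidence treewidth. Exact polynomial-time algorithms were later found for $\beta$-acyclic hypergraphs~\cite{BCM} and, given a decomposition, for bounded MIM-width~\cite{STV} and bounded point-width~\cite{CRZ}.

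All these classes have bounded \emph{$\beta$-hypertree width}~\cite{GP}, that is, all their subhypergraphs have bounded hypertree width. Carbonnel, Romero and \v{Z}ivn\'y~\cite{CRZ} asked whether this condition suffices, and where the boundary of tractability lies. We answer both questions for approximation in quasi-polynomial time. We work with a problem, called Min-CSP, that allows penalties, hard constraints, and nonnegative costs on the listed tuples. Below, $N$ is the input size and $k$ is a given upper bound on the $\beta$-hypertree width. No decomposition has to be supplied.

\begin{itemize}
\item[$\blacktriangleright$] We show that Min-CSP can be approximated within $1+\eps$ in deterministic time $N^{\mathrm{poly}(k,\log N,1/\eps)}$ (Theorem~\ref{thm:scheme}). This is a quasi-polynomial-time approximation scheme (QPTAS) on every class of polylogarithmic width.

\item[$\blacktriangleright$] For fixed $k$ and $\eps$, we obtain expected ratio $(1+\eps)k$ in randomized polynomial time (Theorem~\ref{thm:poly}). If some optimal assignment violates at most $d$ constraints, we find an optimum in time $(2k)^dN^{O(k)}$ (Theorem~\ref{thm:fpt}).

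\item[$\blacktriangleright$] We show that \emph{every} hypergraph of large width can encode 3-colourability (Theorem~\ref{thm:reduction}). If that problem needs circuits of size $2^{t^{\Omega(1)}}$ for all large $t$, then the classes not covered by our QPTAS admit no quasi-polynomial-time approximation within any factor (Theorem~\ref{thm:dichotomy}). Assuming instead $\mathrm{FPT}\neq\mathrm{W[1]}$, every recursively enumerable class with any polynomial-time approximation has a QPTAS (Corollary~\ref{cor:uniform}).
\end{itemize}

Structural conditions for approximating CSPs have been studied for bounded arity and for sparse instances~\cite{RWZ,MWZ}. Closest in technique are the schemes for Maximum Weight Independent Set, in particular that of Chudnovsky et al.~\cite{CPPT}; see also~\cite{BC}, and~\cite{LPSXZ} for vertex deletion problems on induced-minor-free graphs. The independent set schemes guess a few elements of a solution and then give up a small fraction of it. We cannot give up a fraction of the satisfied constraints, because they may be hard or may far outweigh the violated ones. We therefore cut only within a set of constraints of total penalty at most $k$ times the optimum. The remaining constraints form large connected blocks, which a separator may touch without splitting them. Our main new tool, Lemma~\ref{lem:key}, controls this effect.

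We use several known ideas. These are the local ratio method~\cite{BE}, the elimination of heavy elements by a small sample~\cite{CPPT}, the leave-one-out analysis of random samples~\cite{Clarkson,GW}, a path-counting potential~\cite{GL,PPR}, and region growing~\cite{GVY}. The lower bound follows Marx's embedding method~\cite{Marx} and the rounding idea of Korchemna et al.~\cite{KLSSX}, which Lanzinger~\cite{Lanzinger} has also combined with a minimax argument.

\medskip\noindent\textbf{Organization.} Section~\ref{sec:prelim} defines the problem and the width. Section~\ref{sec:scheme} develops the approximation scheme, and Section~\ref{sec:poly} the algorithms for fixed width. Section~\ref{sec:hard} proves the lower bound and the classification. Section~\ref{sec:conclusion} lists what is left open.

\section{Penalties, Subhypergraphs, and their Separators}\label{sec:prelim}

A \emph{Min-CSP} instance $\I$ has a set $V$ of $n$ variables, an explicitly given nonempty domain $U$, and a set $E$ of $m$ constraints. A constraint $e$ consists of a nonempty scope, also written $e\subseteq V$; a list $r_e$ of assignments $e\to U$, called tuples; a \emph{penalty} $w_e\in\mathbb{Q}_{\geq0}\cup\{\infty\}$; and a rational cost $0\leq c_e(t)\leq w_e$ for each $t\in r_e$. Several constraints may have the same scope, and every variable occurs in some scope.

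An assignment $\theta:V\to U$ \emph{satisfies} $e$ if $\theta|_e\in r_e$, and then it pays $c_e(\theta|_e)$. Otherwise it \emph{violates} $e$ and pays $w_e$. We write $\viol(\theta)$ for the set of violated constraints and $\cost(\theta)$ for the total payment, which is to be minimized. For a function such as $w$ and a set $F$, we let $w(F)=\sum_{e\in F}w_e$. Thus $w(\viol(\theta))\leq\cost(\theta)$. Zero tuple costs give the minimization of violations in~\cite{GGS}. Infinite penalties give the other two problems of that paper, for nonnegative costs.

The scopes are the edges of the hypergraph $\HG=(V,E)$ of the instance. For a class $\CC$ of hypergraphs, Min-CSP$(\CC)$ is the restriction to instances whose hypergraph is in $\CC$. For $F\subseteq E$, let $V(F)$ be the union of the edges in $F$. Two vertices are \emph{$F$-adjacent} if some edge of $F$ contains both. The \emph{$F$-components} of a set $X\subseteq V$ are the connected components of the graph that this relation defines on $X$.

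\begin{definition}[\cite{GLS,GP}]\em
A \emph{generalized hypertree decomposition} of $F$ is a tree whose nodes $p$ carry a bag $\chi(p)\subseteq V(F)$ and a set $\lambda(p)\subseteq F$ with $\chi(p)\subseteq V(\lambda(p))$. Every edge of $F$ must lie in some bag, and the nodes whose bags contain a given vertex must induce a subtree. Its width is $\max_p|\lambda(p)|$, and $\ghw(F)$ is the least possible width. We let $\bw(\HG)=\max_{F\subseteq E}\ghw(F)$.\hfill$\Box$
\end{definition}

The definition in~\cite{GP} uses hypertree width, which lies between $\ghw$ and $3\,\ghw+1$~\cite{AGG}. Our results therefore hold for either version. The value of $\bw$ does not increase if we delete edges, delete vertices from all edges, or add singleton edges to a nonempty hypergraph.

In Example~\ref{ex:grid}, the incidence graph has a $K_{n,n}$ minor and so has unbounded treewidth. Yet $\bw\leq3$: any subhypergraph can be decomposed using, at each node, two consecutive surviving columns and one binary constraint.

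\begin{lemma}\label{lem:sep}
Let $\ghw(F)\leq k$, let $X\subseteq V(F)$, and let $\mu$ be a nonnegative weighting of $X$. There is $S\subseteq F$ with $|S|\leq k$ such that every $F$-component of $X\setminus V(S)$ has weight at most $\mu(X)/2$.
\end{lemma}
\begin{proof}
Place the weight of each vertex on a node whose bag contains it. Choose a node $p$ whose removal leaves subtrees of weight at most $\mu(X)/2$, and let $S=\lambda(p)$. All bags that meet a given $F$-component of $X\setminus V(S)$ lie in one of these subtrees.\hfill$\Box$
\end{proof}

\section{An Approximation Scheme}\label{sec:scheme}

A separator is useful if its edges are satisfied, since the values of its variables can then be read off from a few tuples. A constraint can also be discarded by paying its penalty, and this loses nothing if it is violated anyway. We first construct separators that combine the two operations, and then apply them recursively.

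\subsection{Separators that Tolerate Violations}

In this subsection, $\bw(\HG)\leq k$, $n\geq2$, and $0<\eta\leq1$ is rational. We assume that every vertex has a singleton edge of infinite penalty. Let $B\subseteq E$ be an unknown set with $w(B)<\infty$, which stands for the violated constraints. We look for a pair $(Y,D)$ of edge sets, with $Y$ small, such that
\begin{description}
\item[(a)] every $(E\setminus D)$-component of $V\setminus V(Y)$ has at most $3n/4$ vertices;
\item[(b)] $Y\cap B=\emptyset$ and $w(D\setminus B)\leq\eta\,w(B)$.
\end{description}
Algorithm {\sc Separate} in Figure~\ref{fig:alg} finds such a pair by making guesses about $B$, which we later enumerate. Its parameters are
\begin{gather*}
\rho=\frac{\eta}{2k},\qquad J=\Big\lceil\frac{2\ln(n+1)}{\rho}\Big\rceil,\qquad L=4J+2,\\
\delta=\frac1{18k(L+1)},\qquad q=\frac{2(16k+1)}{\delta},\qquad \ell=\lceil\log_2m\rceil+1.
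\end{gather*}

The algorithm maintains $Y$, $D$, and a finite \emph{charge} $z_e\leq w_e$ on each edge. The vertices in $X=V\setminus V(Y)$ are \emph{live}. An edge $e\notin D$ is \emph{firm} if $z_e<w_e$, and \emph{loose} otherwise. We denote the set of firm edges by $R$, and call the $R$-components of $X$ \emph{blocks}.

Two live vertices, possibly equal, are \emph{linked} if they lie in the same block or in a common edge outside $D$. A \emph{walk} is a sequence $v_0,\dots,v_L$ in which consecutive vertices are linked. Let $W(u,v)$ be the number of walks from $u$ to $v$, and call the ordered pair $(u,v)$ \emph{close} if $W(u,v)>0$. Since $Y$, $D$ and $z$ only grow, blocks only split or shrink, and no new walk is ever created.

Each phase starts by fixing a random walk. We choose a close pair uniformly, and then a walk between its ends uniformly. Let
\[
\mu(v)=\frac1{L+1}\sum_{j=0}^L\Pr[v_j=v].
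\]
This distribution can be computed by matrix powering, and it stays fixed during the phase. The \emph{reach} $\nu(e)$ of an edge is the total $\mu$-weight of the current blocks that meet $e$. It can only decrease during the phase. For $Z\subseteq E$, let $\nu_Z(e)$ be the reach that $e$ would have after adding $Z$ to $Y$.

\begin{figure}[t]
\centering\fbox{\parbox{0.94\textwidth}{\small
\textbf{Input}: $\HG=(V,E)$, penalties $w$, and the numbers $k$ and $\eta$;\\
\textbf{Output}: a pair of edge sets;\\[1mm]
$Y:=\emptyset$; \ $D:=\emptyset$; \ $z:=0$;\\
\textbf{while} more than $9n^2/16$ pairs are close \textbf{do}\hfill(* one phase *)\\
\hspace*{4mm}compute $\mu$;\\
\hspace*{4mm}\textbf{while} some block $C$ has $\mu(C)>1/q^2$ \textbf{do}\\
\hspace*{8mm}find $S\subseteq R$, $|S|\leq k$, such that all $R$-components of $C\setminus V(S)$\\
\hspace*{12mm}have weight at most $\mu(C)/2$;\\
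\hspace*{8mm}\textbf{guess} whether $S\cap B=\emptyset$;\\
\hspace*{8mm}\textbf{if} so \textbf{then} $Y:=Y\cup S$\hfill(* success *)\\
\hspace*{8mm}\textbf{else} raise all $z_e$, $e\in S$, by $\min_{f\in S}(w_f-z_f)$;\hfill(* failure *)\\
\hspace*{4mm}\textbf{end while}\\
\hspace*{4mm}\textbf{guess} $Z\subseteq E\setminus B$, $|Z|\leq q\ell$, with $\nu_Z(e)\leq\delta$ for all $e\in E\setminus B$;\\
\hspace*{4mm}$Y:=Y\cup Z$;\\
\hspace*{4mm}$D:=D\cup\{e\mid\nu(e)>\delta\}$;\\
\textbf{end while}\\
compute the set $D'$ of Lemma~\ref{lem:cluster} and \textbf{return} $(Y,D\cup D')$.
}}
\caption{\textbf{Algorithm} {\sc Separate}.}\label{fig:alg}
\end{figure}

A run is \emph{faithful} if all its guesses are correct. Such a run maintains
\begin{equation}\label{eq:inv}
Y\cap B=\emptyset,\qquad D\subseteq B,\qquad z(E)\leq k\,z(B).
\end{equation}
Indeed, a failure raises at most $k$ charges by the same amount, and one of them belongs to an edge of $B$. In particular, this amount is finite. Also, once $Z$ has been added to $Y$, only edges of $B$ have reach above $\delta$.

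It follows that the singleton edges of infinite penalty stay firm, so the set $S$ always exists by Lemma~\ref{lem:sep}. The next two lemmas show that $Z$ exists as well. Lemmas~\ref{lem:key} to~\ref{lem:cluster} concern runs that have been faithful so far.

\begin{lemma}\label{lem:key}
Suppose that every block has weight at most $1/q^2$. Let $e_1,\dots,e_q$ be any sequence of edges, and let $Z_i=\{e_j\mid j\neq i\}$. Then
\[
\sum_{i=1}^q\nu_{Z_i}(e_i)\leq16k+1.
\]
\end{lemma}
\begin{proof}
Let $P_i=(X\cap e_i)\setminus V(Z_i)$. Call the $R$-components of $X\setminus(e_1\cup\dots\cup e_q)$ \emph{cells}. Each cell lies within a block, and the cells and the sets $P_i$ are pairwise disjoint. A cell $C$ \emph{sees} $i$ if some firm edge meets both $C$ and $P_i$. Let $d(C)$ be the number of indices that $C$ sees.

Suppose that $v$ contributes to $\nu_{Z_i}(e_i)$. Then a path of $R$-adjacent vertices leads from $v$ to $e_i$ within $X\setminus V(Z_i)$. Its first vertex in $e_i$ belongs to $P_i$. So either $v\in P_i$, or $v$ lies in a cell that sees $i$. Hence
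\begin{equation}\label{eq:sum}
\sum_i\nu_{Z_i}(e_i)\leq\sum_i\mu(P_i)+\sum_C\mu(C)\,d(C).
\end{equation}
Call a block \emph{crowded} if it contains a cell with $d(C)>16k$. We claim that fewer than $q$ blocks are crowded. This implies the lemma. The cells of crowded blocks then have total weight at most $1/q$, so they contribute at most $1$ to~(\ref{eq:sum}), and all other terms together contribute at most $16k$.

Suppose that $q$ blocks are crowded, and choose one cell with $d(C)>16k$ in each. Join each chosen cell to the indices it sees. This gives a bipartite graph with $2q$ nodes and average degree above $16k$. By Mader's theorem~\cite{Mader}, a graph of average degree at least $4a$ has an $a$-connected subgraph. So our graph has a $4k$-connected subgraph $\Gamma$.

For each edge $Ci$ of $\Gamma$, choose a vertex $u_{Ci}\in P_i$ that is $R$-adjacent to a vertex of $C$. It lies in the same block as $C$. These vertices are distinct, because the $P_i$ are disjoint and the chosen cells lie in different blocks. To the nodes of $\Gamma$ we assign the sets
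\[
Q_C=C\cup\{u_{Ci}\mid Ci\in E(\Gamma)\},\qquad Q_i=\{u_{Ci}\mid Ci\in E(\Gamma)\}.
\]
Let $X'$ be their union, and let $F$ consist of $R$ and the edges $e_i$ with $i$ a node of $\Gamma$. Every edge of $F$ meets $X'$ within a single one of these sets. Indeed, $e_i\cap X'=Q_i$; a firm edge meets at most one block; and the block of $C$ meets $X'$ exactly in $Q_C$.

Give weight $1$ to each $u_{Ci}$ and weight $0$ to the rest of $X'$. Let $S\subseteq F$ be given by Lemma~\ref{lem:sep}. Then $V(S)\cap X'\subseteq\bigcup_{a\in A}Q_a$ for some set $A$ of at most $k$ nodes of $\Gamma$. So $V(S)$ avoids the cells of $\Gamma-A$ and the vertices $u_{Ci}$ of the edges of $\Gamma-A$. If two edges of $\Gamma-A$ share a node, their vertices are connected in $X'\setminus V(S)$, through $e_i$ or through $C$. As $\Gamma-A$ is connected, all these vertices lie in one $F$-component of $X'\setminus V(S)$.

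Let $n'>k$ be the number of nodes of $\Gamma-A$. Since $\Gamma$ has minimum degree at least $4k$, the graph $\Gamma-A$ has at least $3kn'/2$ edges. At most $kn'+\binom k2<3kn'/2$ edges of $\Gamma$ meet $A$. The component thus carries more than half of the weight, which contradicts the choice of $S$.\hfill$\Box$
\end{proof}

\begin{lemma}\label{lem:sample}
If every block has weight at most $1/q^2$, then there is $Z\subseteq E\setminus B$ with $|Z|\leq q\ell$ such that $\nu_Z(e)\leq\delta$ for all $e\in E\setminus B$.
\end{lemma}
\begin{proof}
Let $A$ be the set of edges outside $B$ with reach above $\delta$. If $A\neq\emptyset$, draw $e_1,\dots,e_q$ from $A$ uniformly and independently. The terms of the sum in Lemma~\ref{lem:key} are identically distributed, so
\[
\Ex[\nu_{Z_q}(e_q)]\leq(16k+1)/q=\delta/2.
\]
Since $e_q$ is independent of $Z_q$, some choice of $Z_q$ makes the average of $\nu_{Z_q}$ over $A$ at most $\delta/2$. After adding this set to $Y$, at most half of $A$ has reach above $\delta$. The hypothesis on the blocks still holds, so we may repeat. After $\ell$ rounds, $A$ is empty.\hfill$\Box$
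\end{proof}

At the end of a phase, then, no edge outside $D$ has large reach. But these edges still contain a balanced separator. The two facts are compatible only if many walks have disappeared.

\begin{lemma}\label{lem:phases}
There are at most $64L\ln(n+1)$ phases.
\end{lemma}
\begin{proof}
Let $v_0,\dots,v_L$ be the random walk fixed at the start of a phase, and consider the state at its end. By Lemma~\ref{lem:sep}, there is $S\subseteq E\setminus D$ with $|S|\leq k$ such that all $(E\setminus D)$-components of $X\setminus V(S)$ have at most $n/2$ vertices. At most $n^2/2$ ordered pairs lie in a common component. The pair $(v_0,v_L)$ is uniform among more than $9n^2/16$ pairs, so it lies in a common component with probability at most $8/9$.

The probability that some $v_j$ lies in a block that meets $V(S)$ is at most
\[
\sum_{e\in S}(L+1)\,\nu(e)\leq k(L+1)\delta=1/18.
\]
If this does not happen and the sequence is still a walk, then each of its links is realized by a path in $X\setminus V(S)$. Its ends then lie in a common component. Hence the walk survives the phase with probability at most $8/9+1/18=17/18$.

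Now consider $\Phi=\sum_{u,v}\ln(1+W(u,v))$, which lies between $0$ and $n^2L\ln(n+1)$. If a pair with $W\geq1$ walks loses a fraction $f$ of them, its term falls by at least $fW/(1+W)\geq f/2$. The average of $f$ over the close pairs is at least $1/18$. So each phase lowers $\Phi$ by at least $(9n^2/16)/36=n^2/64$.\hfill$\Box$
\end{proof}

\begin{lemma}\label{lem:cluster}
After the last phase, one can compute in polynomial time a set $D'$ of loose edges such that $(Y,D\cup D')$ satisfies {\rm(a)} and {\rm(b)}.
\end{lemma}
\begin{proof}
Let $\Lambda$ be the total penalty of the loose edges. By~(\ref{eq:inv}), $\Lambda\leq z(E)\leq k\,w(B)$. We group the blocks into clusters, starting with $D'=\emptyset$. Call a loose edge \emph{uncut} if it is not yet in $D'$.

Let $K_0$ be a block that is not yet in a cluster. Obtain $K_{j+1}$ from $K_j$ by adding all blocks met by an uncut edge that meets $K_j$. Let $a_j$ be the total penalty of the uncut edges $e$ with $\emptyset\neq e\cap X\subseteq K_j$. Take the first $j$ with
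\[
a_{j+1}-a_j\leq\rho\,(a_j+\Lambda/n).
\]
Make $K_j$ a cluster, and add to $D'$ all uncut edges that meet both $K_j$ and $X\setminus K_j$. Their penalty is at most $a_{j+1}-a_j$, and later clusters cannot enter $K_j$. Repeat until every block is in a cluster. Summing over the at most $n$ clusters gives $w(D')\leq2\rho\Lambda\leq\eta\,w(B)$. Together with~(\ref{eq:inv}), this proves (b).

We always have $j<J$. If $\Lambda=0$, then $j=0$. Otherwise, $j\geq J$ would give $a_J+\Lambda/n>(1+\rho)^J\Lambda/n\geq\Lambda+\Lambda/n$, which is impossible. Each vertex of $K_j$ can be reached from a fixed vertex of $K_0$ by $2j+1$ links, so all pairs in $K_j$ are close. As the main loop has ended, $|K_j|^2\leq9n^2/16$. No edge outside $D\cup D'$ meets two clusters, and (a) follows.\hfill$\Box$
\end{proof}

It remains to remove the guesses.

\begin{proposition}\label{prop:list}
For some $p=(2k\eta^{-1}\log_2m)^{O(1)}$, one can compute in time $N^{O(p)}$ a list of pairs $(Y,D)$, each satisfying {\rm(a)} and $|Y|\leq p$, such that for every $B$ with $w(B)<\infty$ some listed pair satisfies {\rm(b)}.
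\end{proposition}
\begin{proof}
Consider a faithful run. Each failure makes an edge loose, so there are at most $m$ failures in total. Within a phase, the sum of $\mu(C)^2$ over all blocks is at most $1$ and never increases. A success on $C$ lowers it by at least $\mu(C)^2/2>1/(2q^4)$. So a phase has at most $2q^4$ successes, and it adds at most $2kq^4+q\ell$ edges to $Y$. By Lemma~\ref{lem:phases}, we may take $p=\lceil64L\ln(n+1)\rceil(2kq^4+q\ell)$.

Choose blocks and separators by a fixed rule, finding each $S$ by exhaustive search. A run is then determined by the positions of its successes among its failures, and by its sets $Z$. Within the bounds above, there are $m^{O(p)}$ possibilities. Simulate all of them, abandoning a run if it exceeds the bounds or if a step cannot be carried out. Keep the outputs that satisfy (a). This procedure does not depend on $B$, and it includes a faithful run for every $B$.\hfill$\Box$
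\end{proof}

\subsection{From Separators to Assignments}

We solve an instance $\I$ recursively. If it has at most one variable, we try all values. Otherwise, we give each variable a unary constraint of infinite penalty that allows every value at cost $0$, unless it already has one. We then compute the list of Proposition~\ref{prop:list}.

For each listed pair $(Y,D)$, we try every assignment $\alpha$ of $V(Y)$ that satisfies $Y$. There are $N^{O(p)}$ of them. For each $(E\setminus D)$-component $K$ of $V\setminus V(Y)$, we form an instance $\I_K$ on the variables $K$. It has a constraint with scope $e\cap K=e\setminus V(Y)$ for every $e\notin D$ that meets $K$. Its tuples are the restrictions of those tuples of $r_e$ that agree with $\alpha$, and costs and penalties are unchanged. The width of $\I_K$ is again at most $k$.

We solve all $\I_K$ recursively and combine the answers with $\alpha$. The cheapest assignment found in this way is returned, or an arbitrary one if none is found.

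\begin{theorem}\label{thm:scheme}
Given a Min-CSP instance of size $N$, an integer $k\geq\bw(\HG)$, and $0<\eps\leq1$, an assignment of cost at most $1+\eps$ times the optimum can be computed deterministically in time $N^{(k\eps^{-1}\log N)^{O(1)}}$.
\end{theorem}
\begin{proof}
We show by induction on $h$ that, if $n\leq(4/3)^h$, the output costs at most
\[
\cost(\theta)+h\eta\,w(\viol(\theta))
\]
for every $\theta$ of finite cost. This is clear for $n\leq1$. Otherwise, let $B=\viol(\theta)$ and take a listed pair satisfying (b). Since $Y\cap B=\emptyset$, the assignment $\alpha=\theta|_{V(Y)}$ is tried. We compare the resulting candidate with $\theta$.

On $D$, the candidate pays at most $w(D)\leq w(D\cap B)+\eta\,w(B)$, while $\theta$ pays at least $w(D\cap B)$. On the other constraints contained in $V(Y)$, the two pay the same. Every remaining constraint belongs to exactly one $\I_K$. There $\theta|_K$ pays what $\theta$ pays, and violates it exactly when $\theta$ does. By induction, the total excess on these constraints is at most $(h-1)\eta\,w(B)$. This proves the bound.

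Take $h=\lceil\log_{4/3}n\rceil$ and $\eta=1/\lceil h/\eps\rceil$. The recursion has depth at most $h$, and each call makes $N^{O(p)}$ further calls.\hfill$\Box$
\end{proof}

\section{Polynomial Time for Fixed Width}\label{sec:poly}

The recursion above makes many choices at each of logarithmically many levels. To obtain polynomial time, we handle the tuples by dynamic programming, and keep the total number of structural alternatives polynomial.

\subsection{Decompositions with Alternatives}

\begin{lemma}\label{lem:edges}
Let $\ghw(A)\leq k$ and $M\subseteq A$. In time $N^{O(k)}$, one can find $S\subseteq A$ with $|S|\leq k$ and a partition $A\setminus S=A_1\cup A_2$ such that $V(A_1)\cap V(A_2)\subseteq V(S)$ and $|A_i\cap M|\leq2|M|/3$ for $i=1,2$.
\end{lemma}
\begin{proof}
If $|M|\leq1$, take $S=M$ and $A_2=\emptyset$. Otherwise, place each edge of $M$ on a node whose bag contains it, and choose $S$ as in Lemma~\ref{lem:sep}. Group the edges of $A\setminus S$ by the $A$-component of $V(A)\setminus V(S)$ that they meet. An edge contained in $V(S)$ forms a group by itself. Each group has at most $|M|/2$ edges of $M$. If one has at least $|M|/3$, let it be $A_1$. If none does, add groups to $A_1$ until it has $|M|/3$ or more edges of $M$, or no group is left. A suitable $S$ is found by trying all candidates.\hfill$\Box$
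\end{proof}

Let $\bw(\HG)\leq k$. A \emph{plan} is a rooted tree whose nodes are labelled by pairs $(F,T)$ of disjoint edge sets. The edges of $F$ are still to be paid for, and those of $T$ are taken to be satisfied. The root is labelled $(E,\emptyset)$, and the leaves are the nodes with $F=\emptyset$.

An inner node also has sets $D\subseteq F$ and $F\setminus D\subseteq F'\subseteq F$, and a triple $(S,A_1,A_2)$ given by Lemma~\ref{lem:edges} for $A=F'\cup T$. Its children are:
\begin{itemize}
\item[$\bullet$] two \emph{split children} $u_i$, labelled $(F_i,T_i)=((A_i\cap F)\setminus D,\ (A_i\cap T)\cup S)$;
\item[$\bullet$] any number of \emph{retry children}, each labelled $(F\setminus D',T)$ for some $D'\subseteq F$.
\end{itemize}
In Lemma~\ref{lem:edges} we use $M=F'$ if the path from the root has made an even number of split steps, and $M=T$ otherwise. Every second split thus multiplies $|F|$ by at most $2/3$, so a path has at most $h=2\lfloor\log_{3/2}m\rfloor+2$ split steps. Moreover, $|T|\leq5k$ after an even number of splits and $|T|\leq6k$ after an odd number, because $\frac23\cdot6k+k=5k$.

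For a node $u$ and an assignment $\alpha$ of $V(T)$ that satisfies $T$, we define $\val(u,\alpha)$. It is $0$ at a leaf. At an inner node, it is the minimum of the following numbers, or $\infty$ if there are none:
\begin{itemize}
\item[$\bullet$] $w(D')+\val(u',\alpha)$, for each retry child $u'$;
\item[$\bullet$] $w(D\setminus S)+\sum_{e\in S\cap F}c_e(\alpha'|_e)+\sum_{i=1,2}\val(u_i,\alpha'|_{V(T_i)})$, for each extension $\alpha'$ of $\alpha$ to $V(T\cup S)$ that satisfies $S$.
\end{itemize}
As $|T\cup S|\leq7k$, these values can be computed bottom-up in time $N^{O(k)}$ per node.

A \emph{selection} for an assignment $\theta$ is a subtree that contains the root and, for each inner node of the plan that it contains, either one retry child or both split children. The latter is allowed only if $\theta$ satisfies $S$. The selection \emph{drops} the edges of $D'$ at a retry, and those of $D\setminus S$ at a split. Note that $\theta$ satisfies $T$ at every node of a selection.

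\begin{lemma}\label{lem:plan}
From a plan one can compute, in time $N^{O(k)}$ per node, an assignment with the following property. Its cost is at most $\cost(\theta)+w(\Delta\setminus\viol(\theta))$ whenever $\Delta$ is the set of edges dropped by a selection for an assignment $\theta$.
\end{lemma}
\begin{proof}
If $\val(u,\alpha)$ is finite, then $\alpha$ extends to an assignment of $V(F\cup T)$ that pays at most $\val(u,\alpha)$ on $F$. This follows by induction. A dropped edge never costs more than its penalty. At a split, the extensions for the two children overlap only in $V(S)$, where both agree with $\alpha'$. Their union extends $\alpha'$, since $T_1\cup T_2=T\cup S$. Unassigned variables get arbitrary values. A top-down pass therefore yields an assignment of cost at most the value of the root.

Now follow a selection for $\theta$, using restrictions of $\theta$ for $\alpha$ and $\alpha'$. Each edge is paid for exactly once. Either it enters a separator and costs what $\theta$ pays, or it is dropped and costs its penalty. This bounds the value of the root as claimed.\hfill$\Box$
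\end{proof}

\begin{theorem}\label{thm:fpt}
Given a Min-CSP instance and integers $k\geq\bw(\HG)$ and $d\geq0$, one can compute in time $(2k)^dN^{O(k)}$ an assignment that costs no more than any assignment violating at most $d$ constraints.
\end{theorem}
\begin{proof}
Let $D=\emptyset$ everywhere. If a node is reached by fewer than $d$ retries, give it a retry child with $D'=\{e\}$ for each $e\in S\cap F$. The plan has at most $2^{h+d+1}2^hk^d=(2k)^dm^{O(1)}$ nodes. For $\theta$ with at most $d$ violations, retry along a violated edge of $S$ if there is one, and split otherwise. This selection drops only violated edges, and Lemma~\ref{lem:plan} applies.\hfill$\Box$
\end{proof}

By contrast, on acyclic hypergraphs this task is NP-hard for $d=1$~\cite{GGS}.

\subsection{A Randomized Plan}

With many violations, we cannot afford one retry for each. We instead charge many separators at once and test a random one. The amount charged grows after a retry and shrinks only by a constant factor after a split, which keeps the plan shallow.

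Remove all constraints of penalty $0$. Let $\theta$ be optimal and of finite cost, and let $B=\viol(\theta)$. The case $B=\emptyset$ is covered by Theorem~\ref{thm:fpt} with $d=0$, which we run in any event. Otherwise, by trying all finite penalties, we may assume that $\omega=\max_{e\in B}w_e$ is known. Raise all penalties above $\omega$ to $\infty$. This preserves $\cost(\theta)$ and lowers no cost.

Let $\xi=\eps/4$ and $b_j=(1+\xi)^j\,\xi\omega/2^{h+1}$. Let $\kappa$ be the least integer with $(1+\xi)^\kappa\geq2/\xi$, and let $j^*$ be the least integer with $b_{j^*}>m\omega$. Each node has a \emph{scale} $j$ and a positive \emph{residual penalty} for each edge of $F$. The root has scale $0$ and the full penalties.

At an inner node of scale $j$, we run the following process for $b_j$ units of time. Let $F'$ be the set of edges of $F$ whose residual penalty is still positive. Compute the triple of Lemma~\ref{lem:edges} for $F'\cup T$, and lower the residual penalties in $S\cap F'$ at unit rate. Whenever one reaches $0$, update $F'$ and recompute the triple. Let $D$ be the set of edges whose residual penalty is $0$ at the end.

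If $j<j^*$, the node adopts the set $F'$ and the triple in use at a uniformly random moment. It has one retry child, with $D'=D$ and scale $j+1$. If $j=j^*$, it adopts the final set and triple, and has no retry child. In both cases, the split children have scale $\max\{0,j-\kappa\}$. All children inherit the final residual penalties.

\begin{theorem}\label{thm:poly}
For fixed $k$ and fixed rational $0<\eps\leq1$, there is a randomized polynomial-time algorithm for Min-CSP instances with $\bw(\HG)\leq k$ whose output has expected cost at most $(1+\eps)k$ times the optimum.
\end{theorem}
\begin{proof}
A path of the plan has at most $h$ splits, and hence at most $j^*+\kappa h$ retries. Both numbers are $O(\log m)$ for fixed $\eps$, and each node has at most three children. So the plan has polynomial size. The process at a node changes its triple at most $m$ times, and all times and finite residual penalties have a common denominator of polynomial length.

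Consider the selection that retries exactly when the adopted separator meets $B$. We check that it never needs to retry at scale $j^*$. The finite residual penalties sum to at most $m\omega<b_{j^*}$. So at some moment $S\cap F'$ has only edges of infinite penalty, and from then on $S$ does not change. This separator avoids $B$.

Let $\tau$ be the total duration of the processes at the selected nodes. Let $\tau_R$ be the total duration at those that retry. Let $\tau_B$ be the total time, at selected nodes, during which the current separator meets $B$. At every moment at most $k$ residual penalties fall, and at a moment counted in $\tau_B$ one of them belongs to $B$. Each residual penalty is passed down a single path of the selection, and each dropped edge has been exhausted. Hence the set $\Delta$ of dropped edges satisfies
\begin{equation}\label{eq:tau}
w(\Delta\setminus B)\leq k\tau-\tau_B,\qquad\mbox{and}\qquad\tau_B\leq w(B).
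\end{equation}

The random choices above a node determine its process and whether it is selected. Given these choices, it retries with probability at most the fraction of its time in which the separator meets $B$. Thus $\Ex[\tau_R]\leq\Ex[\tau_B]$.

The root and the selected split children number fewer than $2^{h+1}$. The root has duration $b_0$. A split child has duration at most $b_0$ plus $\xi/2$ times that of its parent, and a retry child at most $1+\xi$ times that of its parent. Summing gives
\[
\tau\leq\xi\omega+\xi\tau+(1+\xi)\tau_R.
\]
Since $\omega\leq w(B)$, we get $\Ex[\tau]\leq(\xi\,w(B)+(1+\xi)\Ex[\tau_B])/(1-\xi)$. By~(\ref{eq:tau}),
\[
\Ex[w(\Delta\setminus B)]\leq\Big(k\,\frac{1+2\xi}{1-\xi}-1\Big)w(B)\leq\big((1+\eps)k-1\big)\cost(\theta).
\]
Lemma~\ref{lem:plan} completes the proof.\hfill$\Box$
\end{proof}

\section{The Boundary of Approximability}\label{sec:hard}

We now show that large width is always an obstacle, whatever the hypergraph looks like otherwise. Let $\sigma=|V|+|E|\geq2$ denote the size of $\HG$. Logarithms are to base two.

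\subsection{Wide Hypergraphs Encode Colouring}

We need the following fact~\cite{CKR,FRT}. For every metric space with at most $\sigma$ points and every $\Delta>0$, there is a random partition into parts of diameter at most $\Delta$ that splits each ball of radius $r$ with probability $O((r/\Delta)\log\sigma)$.

The next lemma is a variant of the rounding in~\cite{KLSSX}. Paths are sequences of distinct vertices in which consecutive ones are $F$-adjacent.

\begin{lemma}\label{lem:round}
There is a constant $c_1$ with the following property. Let $F$ have at most $\sigma$ edges and at most $\sigma$ vertices, let $y$ be a probability distribution on $F$, and let $g\geq1$. Then there is $S\subseteq F$ with $|S|\leq c_1g\log^3\sigma$ such that any two vertices, possibly equal, of an $F$-component of $V(F)\setminus V(S)$ are joined by a path $P$ in $V(F)$ with $y(\{e\mid e\mbox{ meets }P\})\leq1/g$.
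\end{lemma}
\begin{proof}
Let $y'_e=y_e+1/|F|$ and $x_v=\sum_{e\ni v}y'_e$, so that $1/\sigma\leq x_v\leq2$. Give each adjacent pair $uv$ the length $x_u+x_v$. Partition the shortest-path metric of each connected component as above, with $\Delta=1/g$.

Let $Z_1=\{v\mid x_v>1/g\}$. Let $Z_2$ consist of the vertices $v$ that have a neighbour $u$ in another part with $x_u\leq x_v$. Every component left after removing $Z_1\cup Z_2$ lies within a part. A shortest path $P$ between two of its vertices has $x(P)\leq1/g$, also when $P$ is a single vertex. So it suffices to cover $Z_1\cup Z_2$ by few edges.

Say that $v$ has class $i$ if $2^{-i}<x_v\leq2^{1-i}$. There are $O(\log\sigma)$ classes. For each edge $e$ and each class $i$ occurring in it, fix a vertex $v_0\in e$ of that class. Suppose that $e$ contains a vertex $v\in Z_2$ of class $i$. Then $v$ and its neighbour $u$ are both within distance $8\cdot2^{-i}$ of $v_0$, and they lie in different parts. This event therefore has probability $O(g2^{-i}\log\sigma)$.

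Give $e$ the weight $gy'_e$, plus $2^iy'_e$ for each $i$ for which the event occurs. These weights form a fractional edge cover of $Z_1\cup Z_2$, of expected total $O(g\log^2\sigma)$. The greedy set cover algorithm gives an integral cover that is at most $1+\ln\sigma$ times larger.\hfill$\Box$
\end{proof}

\begin{lemma}\label{lem:embed}
There is a constant $c_2$ with the following property. If $t\geq2$ and $\bw(\HG)\geq c_2t^3\log^4\sigma$, then there are $F\subseteq E$ and sets $K_1,\dots,K_t\subseteq V(F)$ such that each $K_i$ is connected under $F$-adjacency, any two of the sets intersect, and each edge of $F$ meets $O(\log\sigma)$ of them.
\end{lemma}
\begin{proof}
Choose $F$ with $\ghw(F)=\bw(\HG)$, and let $g=t^3$ and $s=c_1g\log^3\sigma$. Suppose that every nonempty $X\subseteq V(F)$ had a set $S_X\subseteq F$ of at most $s$ edges such that all $F$-components of $X\setminus V(S_X)$ have at most $3|X|/4$ vertices. Start with $V(F)$ and recurse on the components. As the bag of a recursion node, take the union of the sets $X\cap V(S_X)$ over that node and its ancestors. This is a decomposition of width at most $s(1+\log_{4/3}\sigma)$, which is impossible if $c_2$ is large. So we may fix a set $X$ for which no $S_X$ exists.

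A \emph{fan} consists of a root in $X$, a set $W\subseteq X$ with $|W|>3|X|/4$, and a path $P_u$ within $X$ from the root to each $u\in W$. Its \emph{load} on an edge $e$ is $|\{u\in W\mid e\mbox{ meets }P_u\}|/|X|$.

Let $y$ be any distribution on the edges of $F$ that meet $X$, and apply Lemma~\ref{lem:round} to their intersections with $X$. By the choice of $X$, some remaining component has more than $3|X|/4$ vertices. It yields a fan whose $y$-average load is at most $1/g$. By the minimax theorem, there is a distribution on fans under which every edge of $F$ has expected load at most $1/g$.

Draw $t$ fans independently, with sets $W_i$ and paths $P^i_u$. For each pair $\{i,j\}$, independently choose $u_{ij}$ uniformly from $W_i\cap W_j$, which has more than $|X|/2$ elements. Let $K_i$ be the union of the paths $P^i_{u_{ij}}$ over $j\neq i$. These sets are connected and intersect pairwise.

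Fix $e\in F$. Call $i$ \emph{heavy} if the load of fan $i$ on $e$ exceeds $1/t^2$. These events are independent, and each has probability at most $t^2/g=1/t$. Call $\{i,j\}$ \emph{bad} if, for one of its indices that is not heavy, $e$ meets the path to $u_{ij}$ in that fan. Given the fans, these events are independent, and each has probability at most $4/t^2$.

Both counts are thus sums of independent indicators with mean at most $2$. Each reaches a given integer $a$ with probability at most $2^a/a!$. Choose $a=O(\log\sigma)$ with $2\sigma\,2^a/a!<1$. For some outcome, both counts are below $a$ for every edge. Each edge then meets at most $3a$ of the sets $K_i$.\hfill$\Box$
\end{proof}

Given these sets and a graph $G$ on $\{1,\dots,t\}$, we build an instance with hypergraph $\HG$. For $Q\subseteq V$, let $I(Q)=\{i\mid K_i\cap Q\neq\emptyset\}$.
\begin{itemize}
\item[$\bullet$] The domain consists of all maps $I(\{v\})\to\{1,2,3\}$, for all $v\in V$.
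\item[$\bullet$] An edge $e\in F$ has penalty $1$. It has one tuple of cost $0$ for each proper 3-colouring $\varphi$ of the subgraph of $G$ induced by $I(e)$. This tuple maps each $v\in e$ to the restriction of $\varphi$ to $I(\{v\})$.
\item[$\bullet$] An edge outside $F$ has penalty $0$ and no tuples.
\end{itemize}

\begin{theorem}\label{thm:reduction}
Let $t\geq2$, and let $\HG$ have size $\sigma$ and $\bw(\HG)\geq c_2t^3\log^4\sigma$. Given advice of length $\sigma^{O(1)}$ that depends only on $\HG$ and $t$, any $t$-vertex graph can be transformed in time $\sigma^{O(1)}$ into a Min-CSP instance with hypergraph $\HG$ whose optimum is $0$ if and only if the graph is 3-colourable.
\end{theorem}
\begin{proof}
The advice consists of $\HG$, $F$ and the sets $K_i$. We have $t\leq\sigma$, and each relation has $3^{O(\log\sigma)}$ tuples, so the construction takes polynomial time. A proper colouring of $G$ restricts to an assignment of cost $0$.

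Conversely, an assignment of cost $0$ satisfies all of $F$. Each $v\in K_i$ then gives $i$ a colour, and $F$-adjacent vertices of $K_i$ give it the same colour. As $K_i$ is connected, this colour is well defined. For every edge $ij$ of $G$, some $e\in F$ contains a vertex of $K_i\cap K_j$. The tuple used at $e$ shows that $i$ and $j$ have different colours.\hfill$\Box$
\end{proof}

\subsection{Approximation Schemes or No Approximation}

Say that a class $\CC$ has \emph{polylogarithmic width} if there is a constant $c$ such that $\bw(\HG)\leq c\log^c\sigma$ for all $\HG\in\CC$. An arbitrary class may be undecidable and may have members of only a few sizes. We therefore use an assumption that is non-uniform and concerns all large input sizes.
\begin{description}
\item[(H)] There is $\zeta>0$ such that, for all sufficiently large $t$, no Boolean circuit of size $2^{t^\zeta}$ decides 3-colourability of $t$-vertex graphs.
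\end{description}
The exponent $\zeta$ may be arbitrarily small, so (H) does not assert an exponential lower bound.

\begin{theorem}\label{thm:dichotomy}
Let $\CC$ be any class of hypergraphs.
\begin{enumerate}
\item If $\CC$ has polylogarithmic width, then Min-CSP$(\CC)$ has a deterministic QPTAS.
\item Otherwise, assuming {\rm(H)}, no quasi-polynomial-time algorithm, even a bounded-error randomized one, decides whether an instance of Min-CSP$(\CC)$ has optimum $0$. In particular, none approximates the optimum within any factor. This holds already for zero tuple costs and penalties in $\{0,1\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
The first part follows from Theorem~\ref{thm:scheme}. For the second, suppose that an algorithm runs in time $2^{O(\log^bN)}$ with $b\geq1$, and fix $a>b/\zeta$. Since the width bound fails for every $c$, the class has arbitrarily large members with $\bw(\HG)\geq c_2t^3\log^4\sigma$, where $t=\lceil\log^a\sigma\rceil$.

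For each such member, compose the algorithm with Theorem~\ref{thm:reduction} and hard-wire the advice. If the algorithm is randomized, reduce its error below $2^{-t^2}$ and fix random bits that work for all graphs. The resulting circuit decides 3-colourability of $t$-vertex graphs and has size $2^{O(\log^b\sigma)}=2^{O(t^{b/a})}$. For large $t$, this contradicts (H).\hfill$\Box$
\end{proof}

Zero penalties are only a convenience. Give every constraint penalty $1$ and repeat each constraint of $F$ many times, say $M$. The optimum is then at most $\sigma$ or at least $M$, and the instance has size $M\sigma^{O(1)}$. For $M$ a large power of $\sigma$, the same argument excludes the ratio $N^{1-\eps}$ for every fixed $\eps>0$.

Theorem~\ref{thm:scheme} also has a consequence under a uniform assumption. We use two results of Lanzinger~\cite[Theorems 1.4 and 1.1]{Lanzinger}. First, CSP parameterized by the size of the hypergraph is W[1]-hard on every recursively enumerable class of unbounded submodular width. Marx~\cite{Marx} had excluded fixed-parameter tractability under the Exponential Time Hypothesis. Second, hypergraphs of bounded submodular width have fractional hypertree width $O(\log\sigma)$. By greedy set cover, they thus have $\ghw=O(\log^2\sigma)$.

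\begin{corollary}\label{cor:uniform}
Assume $\mathrm{FPT}\neq\mathrm{W[1]}$, and let $\CC$ be recursively enumerable. If Min-CSP$(\CC)$ can be approximated in polynomial time within some finite factor, which may depend on the instance, then it has a QPTAS.
\end{corollary}
\begin{proof}
As in~\cite{CRZ}, we pass to the class $\CC'$ of all subhypergraphs of members of $\CC$. Given a CSP instance over $\CC'$, enumerate $\CC$ until a member containing its hypergraph appears. Give the original constraints penalty $1$ and the additional edges penalty $0$, with all tuple costs $0$. The approximation algorithm returns cost $0$ exactly when the instance is satisfiable. So CSP is fixed-parameter tractable on $\CC'$. By the two cited results, $\bw(\HG)=O(\log^2\sigma)$ on $\CC$, and Theorem~\ref{thm:scheme} applies.\hfill$\Box$
\end{proof}

\section{Conclusion and Discussion}\label{sec:conclusion}

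The hardness proof in~\cite{GGS} hides a wide hypergraph under one large edge that is always violated. Our results show that, for approximation in quasi-polynomial time, a wide subhypergraph is the only obstacle. If all subhypergraphs have polylogarithmic width, there is an approximation scheme, even with hard constraints and tuple costs. If they do not, and (H) holds, there is no approximation at all.

We have not classified exact solvability, nor approximability in polynomial time. In particular, we do not know whether the ratio $(1+\eps)k$ of Theorem~\ref{thm:poly} can be improved to $1+\eps$ in polynomial time, or whether that algorithm can be derandomized. It would also be interesting to know whether bounded submodular width of all subhypergraphs suffices for a constant ratio in polynomial time. By the proof of Corollary~\ref{cor:uniform}, this condition is necessary for recursively enumerable classes unless $\mathrm{FPT}=\mathrm{W[1]}$.

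\end{document}
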